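# SUBSET ADVICE FOR MAX-E3SAT AND ODD MAX-$k$LIN: TIGHT BOUNDS UNDER SPARSE LPN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much predictions can help on approximation-resistant constraint satisfaction problems. In the variable subset advice model, each variable of an optimal assignment is revealed independently with probability $\varepsilon$. The best known approximation factor for Max-E3SAT in this model was $7/8+\varepsilon/8$. We give a polynomial-time algorithm with factor $7/8+\Omega(\sqrt\varepsilon)$ on all weighted instances. For every odd $k\ge3$, we also give one with factor $1/2+\Omega_k(\varepsilon^{(k-2)/2})$ for Max-$k$Lin. Both algorithms amplify the advice by repeatedly merging variables.

Both gains are optimal up to constant factors for every sufficiently small constant $\varepsilon$, under a sparse LPN assumption: for some $\gamma>0$, random 3-Lin systems with $n^{1+\gamma}$ equations and noise rate $n^{-\gamma}$ cannot be solved in polynomial time. Under the same assumption, no polynomial-time algorithm for Max-E3SAT exceeds $7/8+O(\varepsilon^{1/3})$ in the clause advice model. We do not show that this last bound is tight.

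## 1 INTRODUCTION

A uniformly random assignment satisfies $7/8$ of the clauses of a Max-E3SAT formula and half of the equations of a Max-$k$Lin system. For $k\ge 3$, beating either factor by a constant is NP-hard (Håstad, 2001). Cohen-Addad et al. (2024) and Ghoshal et al. (2025) proposed giving algorithms for constraint satisfaction problems (CSPs) a weak prediction of an optimal assignment. The basic quantity in this setting is the gain over the classical threshold, as a function of the prediction quality $\varepsilon$.

For Max-E3SAT, the known bounds on this gain are far apart. When an $\varepsilon$ fraction of the variables is revealed, Attias et al. (2025) gain $\varepsilon/8$ by fixing those variables and running a classical algorithm. Anonymous (n.d.), the starting point of our work, regards this model as too easy, since a linear gain needs no insight into the formula. That paper introduces clause advice and gains $\Omega(\varepsilon^2/\log(1/\varepsilon))$ with it. For subset advice, it rules out a gain of $1/\mathrm{polylog}(1/\varepsilon)$, assuming the Exponential Time Hypothesis (ETH) and the Linear Size PCP Conjecture. For clause advice, its limit of $O(\sqrt\varepsilon)$ covers one class of algorithms, and a bound for all algorithms is left open.

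This leaves three questions.

**Question 1:** Can the structure of the instance make revealed variables worth more than a linear gain?

**Question 2:** What is the optimal gain with subset advice?

**Question 3:** Is there a polynomial limit on the gain of *every* efficient algorithm with clause advice?

### 1.1 Our Contributions and Discussion of Results

Let $x^*\in\{\pm1\}^n$ be a fixed optimal assignment, with $+1$ meaning true.

**Definition 1.1** (Variable Subset Advice). *Each $x_i^*$ is revealed independently with probability $\varepsilon$.*

**Definition 1.2** (Label Advice). *For each $i$ we receive an independent bit that equals $x_i^*$ with probability $(1+\varepsilon)/2$.*

**Definition 1.3** (Clause Advice). *For each occurrence of $x_i$ in a clause we receive an independent bit that equals $x_i^*$ with probability $(1+\varepsilon)/2$.*

Algorithms are randomized and know $\varepsilon$. An algorithm has *approximation factor* $\alpha$ if, for every instance and every optimal $x^*$, its expected value is at least $\alpha\cdot OPT$.

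**Contribution Towards Question 1.** Our main theorem improves the gain from $\varepsilon$ to $\sqrt\varepsilon$. It makes no assumption on degrees, weights or satisfiability.

**Theorem 1.4.** *For every $\varepsilon\in(0,1]$, weighted Max-E3SAT with Variable Subset Advice has a polynomial-time algorithm with approximation factor $7/8+\Omega(\sqrt\varepsilon)$.*

The method also applies to the linear equations studied by Ghoshal et al. (2025).

**Theorem 1.5.** *For every fixed odd $k\ge3$ and every $\varepsilon\in(0,1]$, weighted Max-$k$Lin with Variable Subset Advice has a polynomial-time algorithm with approximation factor $1/2+\Omega_k(\varepsilon^{(k-2)/2})$.*

**Contribution Towards Question 2.** Our lower bounds use the search version of sparse learning parity with noise (LPN).

**Assumption 1.6** (Sparse LPN). *There is $\gamma>0$ for which the following holds. Let $s\in\{\pm1\}^n$ be uniform. Draw $\lceil n^{1+\gamma}\rceil$ independent uniform triples of distinct indices, and label each triple $\{i,j,l\}$ by $s_is_js_l$, negated independently with probability $n^{-\gamma}$. No randomized polynomial-time algorithm recovers $s$ with probability at least $1/2$ for all large $n$.*

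Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003). Ours follows from the assumption of Applebaum et al. (2010) that recovery is hard with $n^{1.4}$ equations and noise rate $n^{-0.2}$.

**Theorem 1.7.** *Under Assumption 1.6, for every $k\ge3$ there is a constant $A_k$ such that the following holds for every sufficiently small fixed $\varepsilon>0$. With Variable Subset Advice or Label Advice, no polynomial-time algorithm has approximation factor $1/2+A_k\varepsilon^{(k-2)/2}$ for Max-$k$Lin, or $1-2^{-k}+A_k\varepsilon^{(k-2)/2}$ for Max-E$k$SAT. This holds even on unweighted instances in which a $1-o(1)$ fraction of the constraints is satisfiable.*

So, under Assumption 1.6 and for small constant $\varepsilon$, the optimal factors with subset advice are
$$\tfrac78+\Theta(\sqrt\varepsilon)\ \text{ for Max-E3SAT},\qquad \tfrac12+\Theta_k\big(\varepsilon^{(k-2)/2}\big)\ \text{ for Max-}k\text{Lin with }k\text{ odd}.$$
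Under the same assumption, even a linear gain is impossible for Max-E$k$SAT with $k\ge5$.

**Contribution Towards Question 3.** The same reduction handles clause advice.

**Theorem 1.8.** *Under Assumption 1.6, there is a constant $A$ such that, for every sufficiently small fixed $\varepsilon>0$, no polynomial-time algorithm for Max-E3SAT with Clause Advice has approximation factor $7/8+A\varepsilon^{1/3}$.*

**Organization.** Section 2 presents the algorithm for Max-E3SAT. Appendix A discusses related work. Appendix B proves the lemmas of Section 2, and Appendices C and D prove Theorems 1.4 and 1.5. Appendix E proves Theorems 1.7 and 1.8.

### 1.2 Technical Overview

Consider a random, nearly satisfiable 3-Lin system of degree $d$. A gain of order $1/\sqrt d$ is available without advice (Barak et al., 2015). With advice, each variable lies in about $\varepsilon d$ equations that have only two unknowns. These equations form a giant component once $\varepsilon d$ is large. The two regimes meet at $d\approx1/\varepsilon$, where the gain is $\sqrt\varepsilon$.

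In a worst-case instance, the two-variable equations may form small dense clusters. We turn this into progress by merging each cluster into one variable. The merged variable has a *pool* of input literals that should share its value, so fresh advice reveals it with higher probability. We then repeat.

Each round loses a fixed constant factor in weight, accuracy and success probability. It gains a constant factor in pool size that we can make as large as we like. Hence either some round finds low degrees and rounds greedily, or the reveal probability becomes constant.

For Max-E3SAT, the quadratic part of the objective could cancel the gain from the cubic part. We first reduce to the case where almost all clauses have an odd number of true literals under $x^*$. We then use a rounding that makes the greedily chosen variables nearly uncorrelated.

The lower bound stays just below the percolation threshold. There, the advice determines few further variables, and the two-variable equations form components of logarithmic size. A reduction can sample this part itself and place a sparse LPN instance on the components.

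### 1.3 Preliminaries and Notation

Each constraint contains exactly $k$ distinct variables, and the weights sum to 1. We identify $x\in[-1,1]^n$ with the product distribution that has these means. We ignore numerical errors in sampling and in semidefinite programming, which can be made negligible.

For Max-E3SAT, let $w_i$ be the weight of the clauses containing $x_i$, so $\sum_iw_i=3$. We write $\mathrm{val}(x)=7/8+f(x)/8$, where a clause with literals $a,b,c$ contributes its weight times
$$(a+b+c)-(ab+bc+ca)+abc$$
to $f=f_1+f_2+f_3$. The *gain* of $x$ is $\mathrm{val}(x)-\frac78OPT$, which is at least $f(x)/8$. A clause is *even* if $x^*$ makes an even number of its literals true, that is, if $abc=-1$.

Subset advice of rate $\varepsilon$ can be split into independent *batches* of rates $r_1,r_2,\dots$ whenever $\sum r_j\le\varepsilon$. Indeed, a variable belongs to some batch with probability at most $\varepsilon$, so we can sample the batches of each revealed variable from the appropriate conditional law.

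We use three known results.

- Weighted Max-3SAT, with clauses of size at most three, has a $7/8$-approximation (Karloff & Zwick, 1997; Zwick, 2002).
- The maximum of a bilinear form over $\pm1$ vectors has a constant-factor approximation (Alon & Naor, 2006).
- A polynomial $h$ of degree at most $k$ in uniform signs satisfies $\mathbb E|h|\ge e^{-k}(\mathbb Eh^2)^{1/2}$ (O'Donnell, 2014, Theorem 9.22).

## 2 ALGORITHM FOR MAX-E3SAT WITH SUBSET ADVICE

**Definition 2.1.** *A $k$-partite system has disjoint sides $V_1,\dots,V_k$ and a list of equations $e:\ v_1\cdots v_k=b$, with $v_j\in V_j$ and $b\in\{\pm1\}$. The equations have weights $\nu(e)>0$ of total $W$. For $I\subseteq[k]$, $\nu(e_I)$ is the weight of the equations that have the same vertices as $e$ on the sides in $I$. Similarly, $\nu(v)$ is the weight of the equations containing $v$. The bias of an assignment $u$ is $\sum_e\nu(e)\,b\,u_{v_1}\cdots u_{v_k}$.*

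*A side has pools of size $S$ if each of its vertices $v$ has a set $P_v$ of $S$ input literals, and no input variable occurs twice among the pools of that side.*

The analysis maintains a *reference assignment* $u^*$ of signs, unknown to the algorithm. Let $\mathrm{err}(v)$ be the fraction of literals in $P_v$ whose value under $x^*$ is not $u^*_v$. It is 0 on a side without pools. The *error* of the system is
$$\eta=\sum_e\nu(e)\Big(\mathbf 1[u^*\text{ violates }e]+\sum_{v\in e}\mathrm{err}(v)\Big).$$

**Revealing a side.** Take a fresh batch of rate $r$, with $rS\ge2q$ and $q\le1/2$. Each pool meets it independently with probability at least $1-e^{-2q}\ge q$. We thin this probability to exactly $q$ and read a uniformly random literal of the intersection. Each vertex $v$ is then revealed independently with probability $q$, and its value differs from $u_v^*$ with probability $\mathrm{err}(v)$.

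**Contracting a side.** A *contraction* deletes some vertices of one side, together with their equations. It replaces every other vertex $v$ of that side by $\sigma_v\pi(v)$, where $\sigma_v$ is a sign and $\pi(v)$ is a new vertex. An assignment to the new system lifts to the old one with the same bias, by giving deleted vertices the value 0.

Given reference values for the new vertices, call $v$ *misplaced* if $u_v^*\ne\sigma_vu^*_{\pi(v)}$. Define
$$\mathrm{cost}=\sum_{v\text{ kept}}\nu(v)\big(\mathbf 1[v\text{ misplaced}]+\mathrm{err}(\pi(v))\big).$$
The new error is at most $\eta+\mathrm{cost}$. The contraction is *$K$-good* if the new weight satisfies $W'\ge W/K$ and $\eta+2\,\mathrm{cost}\le K\eta$. Since $W'\le W$, Markov's inequality gives the following fact:

$(*)$ If $\mathbb EW'\ge cW$ and $\mathbb E\,\mathrm{cost}\le\eta/c$, then the contraction is $K$-good with probability at least $1/K$, for some $K=K(c)$.

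The next two lemmas enlarge pools by a factor $G$. It is essential that their losses do not depend on $G$. All procedures below run in polynomial time.

**Lemma 2.2** (Merging). *Let $Z$ be a side with pools of size $S$. We are given links $(a,z,\sigma)$ with weights $\mu$, where $z\in Z$, $\sigma$ is a sign, and $a$ is a "hub" with a reference value $u_a^*$. A link is false if $u_z^*\ne\sigma u_a^*$. Let $M$ be the total weight, let $\mu(a)$, $\mu(z)$ and $\mu(a,z)$ be the marginal weights, and let*
$$\Delta=\sum_{\text{links}}\mu\cdot\big(\mathbf 1[\text{false}]+\mathrm{err}(z)\big).$$
*Suppose that $\sum_a\max_z\mu(a,z)\le M/(64G)$ for an integer $G\ge1$. Then we can randomly map some vertices $z$ to $\sigma_z\pi(z)$, where the new vertices have pools of size $GS$, so that*
$$\mathbb E\sum_{z\text{ mapped}}\mu(z)\ge\frac M{128},\qquad \mathbb E\sum_{z\text{ mapped}}\mu(z)\big(\mathbf 1[z\text{ misplaced}]+\mathrm{err}(\pi(z))\big)\le33\Delta .$$

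Let $k\ge3$ and $J=\{3,\dots,k\}$. For parameters $q$ and $C$ and a nonempty $R\subseteq\{2,\dots,k\}$, call an equation $e$ *$R$-heavy* if
$$\nu(e_{R\cup\{1\}})>q^{|R\cap J|}\,\nu(e_{\{1\}})/C .$$
Call $e$ *light* if it is not $R$-heavy for any $R$.

**Lemma 2.3** (Amplification). *There is $K=K(k)$, and for every $G$ there is $C=C(k,G)\ge1$, such that the following holds. Suppose that side 2 has pools of size $S$, that the sides in $J$ are revealed with probability $q$ using independent batches, and that the light equations weigh at least $W/2$. Then we can compute a contraction of side 1, with pools of size $GS$, that is $K$-good with probability at least $1/K$.*

We also need three rounding lemmas. The first two concern the input formula.

**Lemma 2.4.** *If the even clauses have weight $\beta$, we can find an assignment of expected gain $\Omega(\beta)$ without advice.*

**Lemma 2.5.** *Given $z\in\{0,\pm1\}^n$, let $N=\sum_{z_i\ne0}w_i$ and $Q=\sum_{z_i=-x_i^*}w_i$. We can find an assignment of expected gain at least $N/192-Q$.*

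A family of triples is *linear* if any two of them share at most one vertex.

**Lemma 2.6.** *Let $F$ be a multilinear polynomial of degree at most 3 on $V_1\cup V_2\cup V_3$, with no constant term, whose quadratic coefficients have absolute sum at most 3. Let $\mathcal H\subseteq V_1\times V_2\times V_3$ be linear, with each vertex of $V_1$ in at most $D$ triples, where $D\geq1$. If $\sum_{a\in\mathcal H}|\hat F(a)|\ge\lambda$ and $0<\lambda\le1$, we can sample $u$ with entries in $[-1,1]$ and $\mathbb EF(u)\ge\lambda^2/(30\sqrt D)$.*

### 2.1 The Main Algorithm

Let $K\ge2$ be a sufficiently large absolute integer and let $G=(2K^{20})^3$. Choose an integer $\ell$ with $K^{\ell-1}\ge384G$, and let $C=C(3,G^\ell)$. The weight of a triple of vertices is the total weight of the equations on it.

**Algorithm 1** MAXE3SAT-SUBSET

1. Record as candidates an assignment of value at least $7/8$ and the output of Lemma 2.4.
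2. Split the variables uniformly into three sides, each variable being its own pool. For each clause with one variable on each side, write the equation stating that its literals have product 1, with the weight of the clause. Set $t\leftarrow0$.
3. While equations remain, set $q_t=\min\{1/2,\varepsilon K^{20t}/4\}$, take a fresh batch of rate $\varepsilon2^{-t-1}$, and perform the first applicable step.
   - **(a)** If $q_t=1/2$, reveal the side with the largest pools, record a candidate using Lemma 2.5, and go to line 4.
   - **(b)** Build a linear family $\mathcal L$ greedily, scanning the triples by decreasing weight. If $\mathcal L$ weighs at most $W/(384G)$, merge vertices that complete a common pair, using Lemma 2.2. Set $t\leftarrow t+1$.
   - **(c)** Discard the equations outside $\mathcal L$ and number the sides by increasing pool size. If at least half of the remaining weight is light, apply Lemma 2.3 with $q=q_t$ and growth factor $G^\ell$. Set $t\leftarrow t+\ell$.
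   - **(d)** Record a candidate using the heavy triples and Lemmas 2.5 and 2.6, and go to line 4.
4. Return the best candidate.

Appendix C gives the details of steps (a), (b) and (d).

**Proof Sketch of the Main Theorem 1.4.** By Lemma 2.4, we may assume that the even clauses weigh much less than $\sqrt\varepsilon$. At counter $t$, weight, accuracy and success probability have each degraded by at most $O(K^t)$, while $q_t$ has grown by a factor $\Theta(K^{20t})$. Stopping therefore gains $\sqrt{q_t}$ up to a factor $O(K^{2t})$. This pays for all the losses.

## 3 CONCLUSION AND OPEN PROBLEMS

Under sparse LPN, we have determined the optimal gain from subset advice, up to constant factors, for Max-E3SAT and for Max-$k$Lin with $k$ odd. Three problems remain.

1. What are the right exponents for clause and label advice? Theorems 1.7 and 1.8 simulate these models with subset advice, which may lose a polynomial factor.
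2. Does Theorem 1.5 hold for even $k$? We use oddness only in passing to a $k$-partite system.
3. Can Theorem 1.7 be proved under a worst-case assumption?

## REFERENCES

M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

N. Alon and N. Kahale. A spectral technique for coloring random 3-colorable graphs. *SIAM J. Comput.*, 1997.

N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

Anonymous. Using clause predictions for learning-augmented constraint satisfaction. Manuscript under double-blind review, n.d.

B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. *STOC*, 2010.

I. Attias, X. Gao, and L. Reyzin. Learning-augmented algorithms for Boolean satisfiability. arXiv:2505.06146, 2025.

B. Barak, A. Moitra, R. O'Donnell, P. Raghavendra, O. Regev, D. Steurer, L. Trevisan, A. Vijayaraghavan, D. Witmer, and J. Wright. Beating the random assignment on constraint satisfaction problems of bounded degree. *APPROX*, 2015.

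A. Basu, J.-T. Hsieh, A. D. Lin, and P. Manohar. Solving random planted CSPs below the $n^{k/2}$ threshold. arXiv:2507.10833, 2025.

V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, and D. Panigrahi. Learning-augmented approximation algorithms for maximum cut and related problems. *NeurIPS*, 2024.

E. Farhi, J. Goldstone, and S. Gutmann. A quantum approximate optimization algorithm applied to a bounded occurrence constraint problem. arXiv:1412.6062, 2014.

U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

S. Ghoshal, K. Makarychev, and Y. Makarychev. Constraint satisfaction problems with advice. *SODA*, 2025.

G. Hast. Beating a random assignment. *APPROX*, 2005.

J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

J.-T. Hsieh, P. K. Kothari, L. Pesenti, and L. Trevisan. New SDP roundings and certifiable approximation for cubic optimization. *SODA*, 2024.

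S. Janson, T. Łuczak, T. Turova, and T. Vallier. Bootstrap percolation on the random graph $G_{n,p}$. *Ann. Appl. Probab.*, 2012.

H. Karloff and U. Zwick. A 7/8-approximation algorithm for MAX 3SAT? *FOCS*, 1997.

S. Khot and A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM J. Comput.*, 2008.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

R. Majdoddin. Lowered crossover points of Anthropic's subexponential 3-SAT algorithm. arXiv:2610.41622, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

U. Zwick. Computer assisted proof of optimal approximability results. *SODA*, 2002.

## A OTHER RELATED WORKS

Ghoshal et al. (2025) nearly solve almost-satisfiable Max-3Lin instances of large average degree with label advice. They derive two-variable equations from the advice and treat frequently occurring pairs separately. Steps (b) and (c) of our algorithm share these ideas.

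The hardness results of Ghoshal et al. (2025), Attias et al. (2025) and Anonymous (n.d.) enumerate the advice, so they need exponential-time hypotheses. A subexponential algorithm for 3-SAT, which would refute ETH, has recently been reported (see Majdoddin, 2026). Assumption 1.6 concerns only polynomial time.

Several of our tools are borrowed.

- Random restriction followed by greedy or bilinear optimization, and decoupling in odd degree, appear in Khot & Naor (2008) and Barak et al. (2015).
- Hsieh et al. (2024) identify the quadratic part of Max-3SAT as an obstacle to this approach, and control it using satisfiability.
- The sine rounding in Lemma 2.6 is modeled on the analysis of Farhi et al. (2014). Rescaling to isolate low-degree terms, as in Lemma 2.4, appears in Hast (2005).
- Lemma 2.2 uses correlated sampling in the style of Kleinberg & Tardos (2002).
- Lemma 2.5 combines the algorithm of Attias et al. (2025) with the idea of inverting predictions from Anonymous (n.d.).
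- Appendix E uses core trimming (Alon & Kahale, 1997), the exploration process of bootstrap percolation (Janson et al., 2012), and a standard voting step for exact recovery (see Basu et al., 2025).

## B OMITTED PROOFS OF SECTION 2

*Proof of Lemma 2.2.* Suppose a hub has $32G$ links of positive weight to distinct vertices. Subtract their minimum weight $r_B$ from each, and call these links a *bundle* $B$ of rate $r_B$. Repeat as long as possible. Each repetition exhausts a link. The weight left at a hub $a$ is at most $32G\max_z\mu(a,z)$. Hence
$$32G\sum_Br_B\ge M/2,\qquad \sum_{B\ni z}r_B\le\mu(z).$$

Give each bundle an independent exponential time $\tau_B$ of rate $r_B$. A vertex $z$ is *captured* by the earliest bundle $B$ containing it, provided that $\tau_B\le1/\mu(z)$. A bundle that captures at least $G$ vertices becomes a new vertex, with the reference value of its hub. Its captured vertices are mapped to it with the signs of their links. Its pool is the union of the pools of $G$ of them, multiplied by those signs. The new pools are disjoint, since each vertex is captured at most once.

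*Weight.* Order the vertices of $B$ by $\mu$, and fix $z$ in the upper half. Since $r_B\le\mu(z)$, the event $\tau_B\le1/\mu(z)$ has probability at least $r_B/(2\mu(z))$. Condition on such a value of $\tau_B$.

For $z'$ in the lower half, the other bundles containing $z$ or $z'$ have total rate at most $2\mu(z)$. So $B$ captures both with probability at least $e^{-2}>1/8$. It follows that, with probability at least $1/16$, $B$ captures $z$ and a $1/16$ fraction of the lower half, which is $G$ vertices. The expected mapped weight is thus at least $\sum_B16G\cdot r_B/32\ge M/128$.

*Error.* Let $\Delta_B$ be the sum of $\mathbf 1[\text{false}]+\mathrm{err}(z)$ over the links of $B$, so that $\sum_Br_B\Delta_B\le\Delta$. A pool created by $B$ has error at most $\Delta_B/G$. A vertex $z$ is mapped to $B$ with probability at most $r_B/\mu(z)$, and is then misplaced only if its link is false. The second expectation is therefore at most $\sum_Br_B(\Delta_B+32G\cdot\Delta_B/G)\le33\Delta$. ∎

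*Proof of Lemma 2.3.* Each light equation $v_1\cdots v_k=b$ whose vertices on the sides in $J$ are all revealed gives a link. Its hub is $v_1$, its vertex is $z=v_2$, and its weight is $\nu(e)/q^{k-2}$. Its sign is $b$ times the revealed values. Let $\Lambda=2^{k-1}$, and delete all links of hubs with $\mu(v)>\Lambda\nu(v)$.

If two light equations agree on exactly the sides $R\subseteq J$ among those in $J$, both give links with probability $q^{2(k-2)-|R|}$. So, conditioned on $e$ giving a link, the expected weight of its hub before deletion is at most
$$\sum_{R\subseteq J}q^{-|R|}\nu(e_{R\cup\{1\}})\le2^{k-2}\nu(v_1).$$
The link therefore survives with probability at least $1/2$. Thus $\mathbb EM\ge W/4$. Since $M\le\Lambda W$, we have $M\ge W/8$ with probability at least $1/(8\Lambda)$.

In the same way, for each hub $v$,
$$\mathbb E\sum_z\mu(v,z)^2\le\sum_{\text{light }e\ni v}\nu(e)\sum_{R\subseteq J}q^{-|R|}\nu(e_{R\cup\{1,2\}})\le\Lambda\nu(v)^2/C .$$
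Hence $\mathbb E\sum_v\max_z\mu(v,z)\le W\sqrt{\Lambda/C}$. A link is false only if its equation is violated or a revealed value is wrong, so $\mathbb E\Delta\le\eta$.

Choose $C$ with $512G\sqrt{\Lambda/C}\le1/(32\Lambda)$. By Markov's inequality, with probability at least $1/(16\Lambda)$ we have
$$M\ge W/8,\qquad\sum_v\max_z\mu(v,z)\le W/(512G),\qquad\Delta\le32\Lambda\eta .$$
Condition on this event and apply Lemma 2.2. We use the resulting map only to contract side 1, and leave side 2 unchanged.

Each $v\in V_1$ picks at most one of its links, choosing a link of weight $\mu$ with probability $\mu/(\Lambda\nu(v))$. If it picks $(v,z,\sigma)$ and $z$ is mapped, replace $v$ by $\sigma\sigma_z\pi(z)$. Otherwise delete $v$.

Then $\mathbb EW'\ge M/(128\Lambda)\ge W/(1024\Lambda)$. The vertex $v$ is misplaced only if its link is false or $z$ is misplaced, so $\mathbb E\,\mathrm{cost}\le34\Delta/\Lambda\le1088\eta$. Apply $(*)$. None of these constants depends on $G$. ∎

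*Proof of Lemma 2.4.* Let $\beta_0$ and $\beta_2$ be the weights of the clauses with zero and two true literals under $x^*$. If $\beta_0\ge\beta/24$, then $OPT\le1-\beta/24$, and a uniform assignment gains $\Omega(\beta)$. Otherwise $\beta_2-11\beta_0\ge\beta/2$.

Consider the standard semidefinite program. It has a unit vector $y_0$ and a unit vector $y_a$ for each literal, with $y_{\bar a}=-y_a$. Each clause has a distribution on the values of its literals, with $\mathbb Ea=\langle y_0,y_a\rangle$ and $\mathbb Eab=\langle y_a,y_b\rangle$. Maximize the weighted sum of $p_2-11p_0$, where $p_j$ is the probability of $j$ true literals. The optimum is at least $\beta/2$.

Draw a standard Gaussian vector $g$, and then a sign $\xi$ with mean $\sin\langle g,y_0\rangle$. Give literal $a$ the value $\xi\sin\langle g,y_a\rangle$, and call this point $x$. For unit vectors $y,y'$,
$$\mathbb E\sin\langle g,y\rangle\sin\langle g,y'\rangle=e^{-1}\sinh\langle y,y'\rangle .$$
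So a clause contributes to $\mathbb E(f_1+f_2)(x)$ its weight times $e^{-1}\sum(\sinh\mathbb Ea-\sinh\mathbb Ebc)$, summed over the three choices of $a$.

By the mean value theorem, each term equals $m_a\mathbb E[a-bc]$ for some $m_a\in[1,1.55]$. Now $a-bc$ is 0 if $abc=1$, and $2a$ otherwise. The sum is therefore at least $0.9p_2-9.3p_0\ge0.9(p_2-11p_0)$. Hence $\mathbb E(f_1+f_2)(x)=\Omega(\beta)$.

Finally, let $\theta=1/2$ with probability $8/9$ and $\theta=-1$ otherwise. Then $\mathbb E\theta=\mathbb E\theta^2=1/3$ and $\mathbb E\theta^3=0$. Thus $\mathbb Ef(\theta x)=\mathbb E(f_1+f_2)(x)/3=\Omega(\beta)$. ∎

*Proof of Lemma 2.5.* Let $T$ be the weighted number of literal occurrences that $z$ makes true.

Suppose $T\ge N/4$. Then $z$ satisfies clauses of weight $a\ge N/12$. Fix its nonzero coordinates. The remaining Max-3SAT instance has optimum at least $OPT-Q-a$, so a $7/8$-approximation gives gain at least $a/8-Q\geq N/96-Q$.

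Suppose $T<N/4$, and take $x=-z/8$. Then $f_1(x)=(N-2T)/8\ge N/16$, while $|f_2(x)|+|f_3(x)|\le N/64+N/1536\le N/48$. So $f(x)\ge N/24$. ∎

*Proof of Lemma 2.6.* Let $\theta=\lambda/(10\sqrt D)$. Give $V_2\cup V_3$ independent uniform signs. For $v\in V_1$, set
$$u_v=\sin\Big(\theta\sum_{a=(v,y,z)\in\mathcal H}\mathrm{sign}(\hat F(a))\,u_yu_z\Big).$$
By linearity of $\mathcal H$, the pairs $\{y,z\}$ in this sum form a matching $M_v$, and different $M_v$ have no common edge. The Fourier expansion of $u_v$ has one term for each subset of $M_v$ of odd size $j$. That term has magnitude $\sin^j\theta\,\cos^{|M_v|-j}\theta\le\theta^j$.

We classify the monomials of $F$ by their number of vertices in $V_1$.

- With none, the mean is 0.
- With one, only monomials $a\in\mathcal H$ have nonzero mean. Each contributes at least $\theta|\hat F(a)|/2$.
- With two and one further vertex, the mean is 0, as we see by negating $V_2\cup V_3$.
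- With three, the mean is 0, as we see by negating $V_2$.

The monomials $u_vu_{v'}$ with $v,v'\in V_1$ remain. Nonempty subsets of $M_v$ and $M_{v'}$ that cover the same vertices form a union of cycles of $M_v\cup M_{v'}$. There are at most $D/2$ cycles, each with at least four edges. So $|\mathbb Eu_vu_{v'}|\le(1+\theta^4)^{D/2}-1\le D\theta^4$. Altogether, $\mathbb EF\ge\lambda\theta/2-3D\theta^4\ge\lambda\theta/3$. ∎

## C OMITTED PROOF OF MAIN THEOREM 1.4

Because of line 1, the final gain is never negative. By Lemma 2.4, we may assume that the even clauses have weight $\beta\le c_0\sqrt\varepsilon$, for a small constant $c_0$ chosen last. Hidden constants below may depend on $K,G,\ell,C$, but not on $c_0$, $t$ or $\varepsilon$.

**Invariants.** The product of the three pool sizes is always at least $G^t$. The largest pool size is then at least $(2K^{20})^t$, which suffices to reveal that side with probability $q_t$. The counter grows by at most $\ell$ per round, and the loop ends once $q_t=1/2$. So there are $O(1+\log(1/\varepsilon))$ rounds, and in every round
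$$q_t=\Theta(\varepsilon K^{20t}),\qquad\text{hence}\qquad\sqrt\varepsilon\,K^{10t}=O(1).\tag{1}$$

Each equation comes from a clause, which we call *active*. Each variable $i$ of an active clause has been replaced by $\sigma_iv(i)$, for a sign $\sigma_i$ and a vertex $v(i)$. Call $i$ *wrong* if $x_i^*\ne\sigma_iu^*_{v(i)}$. Let $\nu(i)$ be the weight of the active clauses containing $i$, and put
$$\xi=\eta+\sum_{i\text{ wrong}}\nu(i).$$
Discarding equations does not increase $\xi$. A contraction increases $\xi$ by at most twice its cost, so a $K$-good contraction multiplies $\xi$ by at most $K$.

Call the state at the start of a round *sound* if $W\ge K^{-t}/9$ and $\xi\le K^t\beta$. Initially we take $u^*=x^*$, so $\xi\le\beta$. Also $\mathbb EW=2/9$, so the initial state is sound with probability at least $1/9$.

We prove two claims about a round that starts in a sound state:

- Steps (b) and (c) lead to a sound state with probability at least $1/K$.
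- Steps (a) and (d) have expected gain at least $c\sqrt\varepsilon K^t$, for an absolute constant $c>0$.

By backward induction on $t$, the expected final gain from a sound state is then at least $c\sqrt\varepsilon K^t$. Taking $t=0$ proves the theorem.

**Step (b).** The triples outside $\mathcal L$ weigh at least $W/2$. Each shares a pair of vertices with a triple of $\mathcal L$ that is at least as heavy. For one of the three pairs of sides, the triples blocked through those two sides weigh $M\ge W/6$. Discard all other equations.

Regard each remaining equation as a link from its pair on those sides to its third vertex, with sign $b$. The reference value of a pair is the product of the values of its two vertices. Then $\Delta\le\eta$, and
$$\sum_a\max_z\mu(a,z)\le\nu(\mathcal L)\le M/(64G).$$
Lemma 2.2 contracts the third side, with $\mathbb EW'\ge W/768$ and $\mathbb E\,\mathrm{cost}\le33\eta$. Now apply $(*)$.

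**Step (c).** Passing to $\mathcal L$ loses a factor of at most $384G\le K^{\ell-1}$ in weight. Lemma 2.3 then gives the claim. Since side 2 has pools at least as large as side 1, the pools of side 1 grow by a factor of at least $G^\ell$.

**Preparation for steps (a) and (d).** Put $\lambda=K^{-t}/(7000G)$ and $\tau=\lambda/6$. At the start of the round, call a variable *trusted* if it lies in an active clause and $\nu(i)\ge\tau w_i$. The active clauses with an untrusted variable weigh at most $3\tau=\lambda/2$.

Call an input clause *faulty* if it is even or contains a wrong trusted variable. The faulty clauses weigh at most
$$\Phi:=\beta+\xi/\tau=O(c_0\sqrt\varepsilon K^{2t}).\tag{2}$$

**Step (a).** For every trusted $i$ whose vertex $v(i)$ is revealed, set $z_i$ to $\sigma_i$ times the revealed value. Set all other $z_i$ to 0. In the notation of Lemma 2.5,
$$\mathbb EN\ge(W-\lambda/2)/2\ge\lambda/4,\qquad \mathbb EQ\le\sum_{i\text{ trusted}}w_i\big(\mathbf 1[i\text{ wrong}]+\mathrm{err}(v(i))\big)\le\xi/\tau .$$
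The expected gain is at least $\lambda/768-\Phi$. By (1) and (2), this is $\Omega(\sqrt\varepsilon K^{9t})$ when $c_0$ is small.

**Step (d).** In a linear system, $\nu(e_{\{1,2\}})=\nu(e_{\{1,3\}})=\nu(e_{\{1,2,3\}})$. So an equation fails to be light exactly when its triple weighs more than $q_t\nu(v_1)/C$. Let $\mathcal H$ be the family of these triples. It weighs at least $\lambda$, and each vertex of side 1 lies in at most $D=C/q_t$ of its triples.

Substitute $x_i=\sigma_iu_{v(i)}$ for trusted variables and $x_i=0$ for all others. Call an input clause *degenerate* if two of its variables are trusted and have the same vertex. Let $\kappa$ be the weight of these clauses. The other clauses contribute to $f$ a polynomial $F(u)$ of the form required in Lemma 2.6, and $f\ge F-7\kappa$.

Consider a clause that contributes to $\hat F(a)$ for some $a\in\mathcal H$. Unless it is faulty, it contributes with the sign $\prod_{v\in a}u^*_v$. The active clauses on $\mathcal H$ whose variables are all trusted weigh at least $\lambda/2$. Hence
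$$\sum_{a\in\mathcal H}|\hat F(a)|\ge\lambda/2-2\Phi\ge\lambda/4,$$
where the last step uses (1), (2) and a small $c_0$. Lemma 2.6 gives
$$\mathbb EF\ge g:=\frac{(\lambda/4)^2}{30\sqrt D}=\Theta(\sqrt\varepsilon K^{8t}).$$
If $\kappa\le g/14$, the expected gain is at least $g/16$.

Suppose instead that $\kappa>g/14$. In each degenerate clause, choose two trusted variables $i,i'$ with the same vertex. The relation $x_ix_{i'}=\sigma_i\sigma_{i'}$, together with the requirement that the literals have product 1, predicts the third variable. This prediction agrees with $x^*$ unless the clause is faulty.

Let each variable $j$ pick one of its clauses, with probability proportional to weight. If that clause predicts $j$, set $z_j$ to the prediction, and otherwise set $z_j=0$. Then $\mathbb EN=\kappa$ and $\mathbb EQ\le\Phi$. Lemma 2.5 gives expected gain at least $g/2688-\Phi=\Omega(g)$ for small $c_0$. This proves both claims. ∎

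## D ALGORITHM FOR MAX-$k$LIN

**Proposition D.1.** *For every $k\ge2$ there are $c_k>0$ and a polynomial-time algorithm with the following guarantee. It is given a $k$-partite system whose sides $2,\dots,k$ have pools of size at least $S$, a fresh batch of rate $r$, and a number $0<q\le\min\{1,rS\}$. Its output has nonnegative bias. If $\eta\le c_k\sqrt q\,W$, its expected bias is at least $c_kq^{(k-2)/2}W$.*

*Proof.* Negating one side ensures nonnegative bias. We use induction on $k$. For $k=2$, the reference assignment has bias at least $W-2\eta$, and we apply the algorithm of Alon and Naor.

Let $k\ge3$. Take an integer $K\ge2$ from Lemma 2.3, and let $G=(2K^8)^k$ and $C=C(k,G)$. In round $t=0,1,\dots$, side $1+(t\bmod k)$ plays the role of side 1. We maintain that all other sides have pools of size at least $SG^{\lfloor t/k\rfloor}$. The round receives $k$ batches of rate $r2^{-t-1}/k$. Each suffices to reveal a side with probability
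$$q_t=\min\{1/2,\ qK^{8t}/(4kG)\}.$$

If $q_t<1/2$ and at least half of the weight is light, we apply Lemma 2.3 and continue. Otherwise we stop, as described below. In every round reached, $q_t=\Theta_k(qK^{8t})$. If all earlier contractions were $K$-good, the current weight and error satisfy
$$W_t\ge K^{-t}W,\qquad\eta_t\le O_k(c_k)\sqrt{q_t}\,W_t .$$
We claim that stopping then gives expected bias $\Omega_k(q_t^{(k-2)/2}W_t)$.

If $q_t=1/2$, reveal all sides except side 1, give unrevealed vertices the value 0, and set side 1 optimally. Comparing with $u^*$ on side 1, the expected bias is at least $2^{1-k}(W_t-2\eta_t)=\Omega_k(W_t)$.

Otherwise, for some $R$, the $R$-heavy equations weigh at least $W_t/2^k$. Whether an equation is $R$-heavy depends only on its tuple $a$ of vertices on the sides $I=R\cup\{1\}$. Each vertex of side 1 lies in at most $D=C/q_t^{|R\cap J|}$ heavy tuples. Once the sides outside $I$ are assigned, let $h_a$ be the coefficient of the monomial $a$ in the bias.

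- If $|R|=k-1$, nothing needs to be assigned, and $\sum_{a\text{ heavy}}|h_a|\ge W_t/2^k-2\eta_t=\Omega_k(W_t)$.
- If $|R|\le k-2$, regard the heavy tuples as the vertices of one side without pools. Their reference values are products. The heavy equations form a $(k-|R|)$-partite system of error at most $\eta_t$. For small $c_k$, induction with parameter $q_t$ assigns the sides outside $I$ so that
$$\mathbb E\sum_{a\text{ heavy}}|h_a|=\Omega_k\big(q_t^{(k-|R|-2)/2}W_t\big).$$

Now give the sides in $R$ uniform signs and set side 1 optimally. The expected bias is at least
$$e^{-k}\sum_{v\in V_1}\Big(\sum_{a\ni v}h_a^2\Big)^{1/2}\ge\frac{e^{-k}}{\sqrt D}\sum_{a\text{ heavy}}|h_a| .$$
Since $|R\cap J|\le\min\{|R|,k-2\}$, the claim follows in both cases.

Thus stopping in round $t$, after good contractions, gives expected bias $\Omega_k(q^{(k-2)/2}K^tW)$. Each contraction is good with probability at least $1/K$, so backward induction on $t$ completes the proof. ∎

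*Proof of Theorem 1.5.* Split the variables uniformly into $k$ sides, and keep the equations with one variable on each side. Their expected weight is $\omega=k!/k^k$, so $W\ge\omega/2$ with probability at least $\omega/2$. Use singleton pools and $u^*=x^*$, so that $\eta\le1-OPT$. Run Proposition D.1 with $q=r=\varepsilon$.

Multiply the sides of its output by uniform signs conditioned to have product 1. The expected contribution of an equation vanishes unless its intersections with all sides have the same parity. As $k$ is odd, this forces one variable on each side. The expected bias on the input therefore equals the bias on the $k$-partite system, which is nonnegative.

If $1-OPT\le c_k\omega\sqrt\varepsilon/2$, the expected value is $1/2+\Omega_k(\varepsilon^{(k-2)/2})$. Otherwise, value $1/2$ already gives approximation factor $1/2+\Omega_k(\sqrt\varepsilon)$. ∎

## E HARDNESS WITH ADVICE

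Fix $k\ge3$ and a constant $p>0$ that is sufficiently small in terms of $k$ and $\gamma$. Set
$$d=\frac{(2p)^{-(k-2)}}{2k},\qquad\delta=\sqrt{k/d}=\Theta_k(p^{(k-2)/2}),\qquad\alpha=d\Big/\binom{n-1}{k-1}.$$
Here "with high probability" means with probability $1-o(1)$ as $n\to\infty$.

The *planted system* has a uniform assignment $x\in\{\pm1\}^n$. Each $k$-set of variables independently carries $\mathrm{Poisson}(\alpha)$ equations. Each equation is satisfied by $x$, except that its right-hand side is negated independently with probability $kn^{-\gamma}$. We call the negated equations *noisy*.

To *trim* the system, first delete the variables with degree outside $[d/2,2d]$. Then repeatedly delete any variable with fewer than $d/4$ remaining equations. Equations are deleted with their variables. In this appendix, bias is normalized by the number of equations, and $\rho(z)=\langle z,x\rangle/n$.

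### E.1 The Planted Assignment Is Optimal

**Lemma E.1.** *With high probability, the trimmed system has no repeated $k$-set and satisfies the following.*

*(i) Every $z\in\{\pm1\}^n$ has bias within $2\delta$ of $\rho(z)^k$.*

*(ii) The assignment $x$ is optimal and has value $1-o(1)$.*

*Proof.* The expected number of repeated $k$-sets is $O(n^{2-k})$.

Let $\zeta=1/(100k^2)$. We first show that, with high probability,
$$\text{every set }U\text{ with }|U|\le\zeta n\text{ meets at most }d|U|/(16k)\text{ equations in two or more variables.}\tag{3}$$
For $|U|=u$, this count is Poisson with mean at most $kdu^2/n$. So it exceeds the bound with probability at most $(u/(2\zeta n))^{du/(16k)}$. For large $d$, multiplying by $\binom nu\le(en/u)^u$ and summing over $u$ gives $o(1)$.

By Poisson tail bounds and Chebyshev's inequality, the first trimming step removes at most $n/d^2$ variables and $n/2$ equations, with high probability. Suppose that $h=\lceil n/d^2\rceil$ further variables are removed. Each of them has more than $d/4$ equations that contain a variable removed earlier. This gives a set of at most $2h$ variables that meets at least $dh/(4k)$ equations twice, contradicting (3). So trimming removes at most $n$ equations in total.

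The untrimmed system has $(1+o(1))dn/k$ equations, which are independent given their number. By Hoeffding's inequality and a union bound, every $z$ has bias within $\sqrt2\delta+o(1)$ of $\rho(z)^k$. Trimming changes biases by at most $(2+o(1))\delta^2$. This proves (i).

With high probability, an $o(1)$ fraction of the equations is noisy, and each variable lies in at most $2/\gamma$ noisy equations. Consider any $z$. If $\rho(z)^k\le1-2\zeta$, then (i) shows that $z$ is worse than $x$.

Otherwise, after negating $z$ if necessary when $k$ is even, the set $U$ of surviving variables on which $z\ne x$ has size less than $\zeta n$. By (3), at least $d|U|/4-d|U|/16$ surviving equations meet $U$ exactly once. All of these that are not noisy are violated by $z$. At most $2|U|/\gamma$ noisy equations meet $U$. For $d>64/(3\gamma)$, it follows that $z$ is no better than $x$. ∎

### E.2 Simulating the Advice

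We are given a sparse LPN instance with secret $s$. Set half of its equations aside. Assign each other equation to a uniformly random one of its three variables. With high probability, this gives each variable a stack of $\Omega(n^\gamma)$ independent uniform equations containing it. We will use only polylogarithmically many from each stack, with high probability.

The stacks also supply independent equations on uniform $j$-sets, for $3\le j\le k$. Start with an equation from a uniformly random stack. Then, $j-3$ times, multiply by a fresh equation from the stack of a uniformly random current variable. Discard the result if any other variables coincide. By symmetry, the resulting $j$-set is uniform. We add noise to make the noise rate exactly $kn^{-\gamma}$.

**Lemma E.2.** *For every $s$, we can sample in polynomial time a planted system and subset advice of rate $p$ for its assignment $x$, up to $o(1)$ error in total variation, except that at most $\log_2n$ right-hand sides are left blank. We also obtain a set $\bar A$ of size at most $2pn$, signs $\sigma_i$, and an $O(\log n)$-to-one map $r$, such that $x_i=\sigma_is_{r(i)}$ for all $i\notin\bar A$.*

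*Proof.* Sample the set $A$ of revealed variables. We then sample the $k$-sets of the system in three stages.

*Sets with at most one unknown.* Start with $\bar A=A$, and process the elements of $\bar A$ one at a time. After each, sample the equations on all unexamined $k$-sets that have at least $k-1$ processed elements. Add their variables to $\bar A$. Each equation adds at most one variable.

The number of equations found in the first $2pn$ steps is dominated by a Poisson variable of mean
$$\alpha n\binom{\lceil2pn\rceil}{k-1}=(1+o(1))pn/k .$$
So with high probability the process ends with $|\bar A|<2pn$. At that point, exactly the $k$-sets with at least $k-1$ elements in $\bar A$ have been examined, and all equations found lie inside $\bar A$. The counts on the other $k$-sets are still independent Poisson variables.

*Sets with two unknowns.* Sample the equations with exactly two variables outside $\bar A$, and join those two variables by an edge. Edges are independent, each with probability at most $\alpha\binom{|\bar A|}{k-2}\le1/(2n)$. So with high probability all components have size $O(\log n)$. Moreover, the component of any given variable has expected size at most 2.

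Let $r(i)$ be the least index in the component of $i$. Draw independent uniform signs $\sigma_i$. Define $x_i=\sigma_i$ on $\bar A$, and $x_i=\sigma_is_{r(i)}$ elsewhere. Then $x$ is uniform and independent of $A$ and of the $k$-sets. We know $x$ on $A$, so we can write the advice. We can also write every right-hand side sampled so far, adding its noise ourselves, because the two unknowns of an equation share a component.

*Sets with at least three unknowns.* First sample the equations in which two of the unknowns share a component. Their expected number is $O(d)$, so with high probability there are at most $\log_2n$. Leave them blank.

Every remaining $k$-set has $j\ge3$ unknowns in distinct components. For each $j$, put $\alpha_j=\alpha n^{k-j}\log^{k+1}n$, and draw $\mathrm{Poisson}(\alpha_j\binom nj)$ equations on uniform $j$-sets for the secret $s$. This uses $O(n\log^{k+1}n)$ equations.

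Discard such an equation unless its variables are the least indices of components $B_1,\dots,B_j$. In that case keep it with probability
$$\frac{\alpha}{\alpha_j}\binom{|\bar A|}{k-j}|B_1|\cdots|B_j|\le1 .$$
Move it to a uniform element of each $B_l$, together with a uniform $(k-j)$-subset of $\bar A$. Multiply its right-hand side by the $k$ corresponding signs $\sigma_i$. By Poisson thinning, each remaining $k$-set independently receives $\mathrm{Poisson}(\alpha)$ equations, with the correct noise. ∎

### E.3 Proofs of Theorems 1.7 and 1.8

For Max-E$k$SAT, replace each equation by the $2^{k-1}$ clauses that forbid its violating assignments. An assignment of bias $B$ then has value $1-2^{-k}+2^{-k}B$. In particular, the optimal assignments are unchanged.

Suppose that an algorithm with subset advice of rate $p$ has factor $1/2+3\delta$ for Max-$k$Lin, or $1-2^{-k}+3\delta$ for Max-E$k$SAT. Sample an instance by Lemma E.2 and trim it. Trimming depends only on the $k$-sets. Run the algorithm on each of the at most $n$ ways to fill the blanks.

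Consider the correct filling. By Lemma E.1(ii), the advice is valid advice for an optimal assignment. So the output $z$, extended arbitrarily to the deleted variables, has expected bias at least $6\delta-o(1)$. With probability at least $\delta$, its bias is at least $3\delta$ and Lemma E.1(i) holds. In that case $|\rho(z)|\ge\delta^{1/k}\ge\sqrt{2p}\ge4p$.

Define
$$h_j=\sum_{i\notin\bar A:\ r(i)=j}\sigma_iz_i .$$
Then $|\langle h,s\rangle|\ge2pn$ and $\|h\|_\infty=O(\log n)$. For a fresh equation $s_is_js_l=b$ from the stack of $i$,
$$\mathbb E[b\,h_jh_l]=s_i\big((\langle h,s\rangle/n)^2+o(1)\big).$$
By Hoeffding's inequality, the sign of a sum of $\log^6n$ such terms equals $s_i$, simultaneously for all $i$, with high probability.

Repeat the whole procedure $\log n$ times, so that $s$ is among the candidates with high probability. Return the candidate that satisfies the most equations among those set aside. Any other candidate differs in parity from $s$ on an $\Omega(1/n)$ fraction of triples, so it loses to $s$ except with probability $e^{-\Omega(n^\gamma)}$. This contradicts Assumption 1.6.

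Taking $p=\varepsilon$ proves Theorem 1.7 for subset advice. Label advice of parameter $\varepsilon$ is obtained from it by giving the unrevealed variables uniform signs.

For Theorem 1.8, let $k=3$. Each variable of the trimmed formula occurs in $m\le8d$ clauses. Let $P_+$ and $P_-$ be the laws of its $m$ advice bits when its value is $+1$ and $-1$. Their Bhattacharyya coefficient is $(1-\varepsilon^2)^{m/2}$, so their total variation distance is at most
$$\sqrt{1-(1-\varepsilon^2)^m}\le\varepsilon\sqrt{8d}.$$
If this is at most $p$, there are distributions $Q,Q_+,Q_-$ with $P_\pm=(1-p)Q+pQ_\pm$. We then simulate clause advice exactly, by sampling from $Q$ for an unrevealed variable and from $Q_{x_i}$ for a revealed one.

Since $d=1/(12p)$, the choice $p=\varepsilon^{2/3}$ satisfies $\varepsilon\sqrt{8d}\le p$. It gives $\delta=6\varepsilon^{1/3}$, which proves Theorem 1.8. ∎
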